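\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Frame bounds of random Gabor subframes\\ in finite dimensions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Salanevich and Strachan that a Gabor system $(g,\Lambda)$ in $\C^M$ with a Steinhaus window $g$ and a random set $\Lambda$ of about $M^{1+1/m}\log M$ time-frequency shifts is a nearly tight frame. The proof works for every unit-norm window and needs only on the order of $M\log M$ shifts. It rests on one observation: for a unit vector $v$ and $t\ge0$, adding $tvv^*$ to a Hermitian matrix $H$ multiplies $v^*e^Hv$ by at most $e^t$. No combinatorial expansion, symmetrization, trace inequality or matrix concentration theorem is used.
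\end{abstract}

\section{Introduction}

A frame encodes a signal by more linear measurements than its dimension requires. How well the signal can be recovered from noisy measurements is decided by two numbers. For a system $\Phi=\{\varphi_j\}_{j=1}^N$ in $\C^M$, these are the \emph{frame bounds}
\[
A_\Phi=\min_{\|x\|_2=1}\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2,
\qquad
B_\Phi=\max_{\|x\|_2=1}\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2 .
\]
Recovery is most stable when their ratio is close to one.

This paper concerns \emph{Gabor systems} $(g,\Lambda)$, which consist of the time-frequency shifts of one window $g$ by the elements of a set $\Lambda\subset\Z_M\times\Z_M$. The main theorem of Salanevich and Strachan~\cite{SS} says that, for a random window and a sparse random $\Lambda$, both frame bounds are close to $|\Lambda|/M$. Our purpose is to prove this from first principles in about a page.

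\subsection{Related work}

Call a random subset of a finite set \emph{$\tau$-random} if it contains each element independently with probability $\tau\in(0,1]$. A \emph{Steinhaus window} has entries $g(j)=M^{-1/2}e^{2\pi i y_j}$, where the $y_j$ are independent and uniform on $[0,1)$. The theorem in question is the following.

\begin{theorem}[{\cite[Theorem 1.4]{SS}}]\label{th:SS}
Fix an even $m\in\mathbb N$ and a sufficiently large constant $C>0$. Let $g\in\C^M$ be a Steinhaus window, and let $\Lambda$ be an independent $\tau$-random subset of $\Z_M\times\Z_M$ with $\tau=CM^{-(m-1)/m}\log M$. Then, for every $\delta>0$, the inequalities
\begin{equation}\label{eq:goal}
(1-\delta)\frac{|\Lambda|}{M}\le A_{(g,\Lambda)}\le B_{(g,\Lambda)}\le(1+\delta)\frac{|\Lambda|}{M}
\end{equation}
hold with probability at least $1-\varepsilon$. Here $\varepsilon\in(0,1)$ depends only on $m$, $\delta$ and $C$, and can be made arbitrarily small by increasing $C$.
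\end{theorem}

The argument in~\cite{SS} expands a trace moment entry by entry, sorts the terms by the cycle structure of a permutation, and estimates random sums of roots of unity; see Remark~\ref{rem:gap} about this last step. The results of~\cite{SS} on adversarial erasures are independent of Theorem~\ref{th:SS} and are not our subject.

A second route is available because the full Gabor system is a tight frame. Random subsets of tight frames have been understood since Rudelson's work~\cite{Rud}. The closest statement is due to Vershynin, who treats the real case.

\begin{theorem}[{\cite[Theorem 2.1]{Ver}}]\label{th:Ver}
There is an absolute constant $C_0$ with the following property. Let $\{\varphi_j\}_{j=1}^N$ be a unit-norm tight frame in $\R^M$, let $\theta\in(0,1)$, and let $J\subset\{1,\dots,N\}$ be $\tau$-random with $\tau N\ge C_0(M/\theta^2)\log(M/\theta^2)$. Then, for $0<t<1/\theta$,
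\[
\P\Big\{\Big\|I_M-\frac{M}{|J|}\sum_{j\in J}\varphi_j\varphi_j^*\Big\|>\theta t\Big\}\le C_0e^{-t^2}.
\]
\end{theorem}

Theorem~\ref{th:SS} follows quickly from the complex version of such a result, for instance from the matrix Chernoff inequality~\cite[Corollary 5.2]{Tro12}. The work then lies in the result quoted. There are three standard ways to do that work.
\begin{enumerate}
\item[(i)] The proofs in~\cite{Rud,Ver} symmetrize, apply the noncommutative Khintchine inequality, and solve a quadratic inequality for the quantity being estimated. Tropp~\cite{Tro16} makes this route elementary by deriving the Khintchine step from an arithmetic-geometric mean inequality for traces.
\item[(ii)] Ahlswede and Winter~\cite{AW} and Oliveira~\cite{Oli} bound the expected trace of a matrix exponential using the Golden--Thompson inequality. Tropp~\cite{Tro12} uses Lieb's concavity theorem instead.
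\item[(iii)] Mackey, Jordan, Chen, Farrell and Tropp~\cite{MJCFT} derive a differential inequality for the same quantity. They construct an exchangeable pair, prove a mean value trace inequality from a generalized Klein inequality, and bound a conditional variance.
\end{enumerate}

Our proof is closest to (iii). It takes the trace exponential from~\cite{AW} and the plan of bounding its derivative from~\cite{MJCFT}. The derivative is computed by size biasing, as Ghosh and Goldstein~\cite{GG} and Arratia and Baxendale~\cite{AB} do for scalar random variables. What we add is that this scalar argument applies, with no loss, to sums of rank-one projections. We have not found this observation in the literature.

\subsection{Main results}

We prove Theorem~\ref{th:SS} in the following stronger form.

\begin{theorem}\label{th:main}
Let $g\in\C^M$ be any unit vector, and let $\Lambda$ be a $\tau$-random subset of $\Z_M\times\Z_M$. For every $\delta>0$, the inequalities \eqref{eq:goal} hold with probability at least
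\[
1-2Me^{-c_\delta\tau M},\qquad\text{where } c_\delta=\frac{\delta^2}{4(2+\delta)^2}.
\]
\end{theorem}

Thus the window need not be random, and an expected cardinality of $c_\delta^{-1}M\log(2M/\varepsilon)$ is enough for failure probability $\varepsilon$. An estimate of this strength also follows from~\cite{Tro12} or~\cite{MJCFT}, so the contribution here is the proof. In place of the matrix inequalities in (i)--(iii), it uses the concavity of $x\mapsto x^s$, applied to the eigenvalues of a single matrix. One computation handles both frame bounds, and no separate concentration estimate for $|\Lambda|$ is needed.

\subsection{Notation}

Throughout, $M\ge2$ and logarithms are natural. Vectors are columns with entries indexed by $\Z_M$, and $v^*$ is the conjugate transpose of $v$. We write $I_M$ for the identity matrix and $\mathbf 1_E$ for the indicator of an event $E$.

\bigskip

Section~\ref{sec:background} recalls the definitions. Section~\ref{sec:general} contains the argument, which applies to any unit-norm tight frame, and Section~\ref{sec:gabor} specializes it to Gabor systems. Section~\ref{sec:discussion} comments on the key lemma and on the logarithmic factor. The Appendix derives the formula for differentiating a matrix exponential.

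\section{Background on frames}\label{sec:background}

The \emph{frame operator} of $\Phi=\{\varphi_j\}_{j=1}^N$ is $S=\sum_j\varphi_j\varphi_j^*$. Its smallest and largest eigenvalues are $A_\Phi$ and $B_\Phi$. The system is a \emph{frame} if $A_\Phi>0$, and a \emph{tight frame} if also $A_\Phi=B_\Phi$. When all the vectors have unit norm, $\Tr S=N$, so the average eigenvalue is $N/M$ and
\begin{equation}\label{eq:average}
A_\Phi\le \frac NM\le B_\Phi .
\end{equation}
In particular, a unit-norm tight frame has $S=\frac NM I_M$.

\begin{definition}[Gabor system]
For $g\in\C^M$ and $\Lambda\subset\Z_M\times\Z_M$, the system $(g,\Lambda)$ is the indexed family $\{\pi(k,\ell)g\}_{(k,\ell)\in\Lambda}$, where $(\pi(k,\ell)g)(a)=e^{2\pi i\ell a/M}g(a-k)$.
\end{definition}

The only property of Gabor systems we need is the following standard one; see, for example,~\cite{Pfa}.

\begin{lemma}\label{lem:tight}
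If $\|g\|_2=1$, then $(g,\Z_M\times\Z_M)$ is a unit-norm tight frame.
\end{lemma}

\begin{proof}
Each $\pi(k,\ell)$ preserves norms. The $(a,b)$ entry of the frame operator is
\[
\sum_{k\in\Z_M}g(a-k)\overline{g(b-k)}\sum_{\ell\in\Z_M}e^{2\pi i\ell(a-b)/M},
\]
which equals $M$ if $a=b$ and $0$ otherwise.
\end{proof}

\section{Random subframes: the general case}\label{sec:general}

We begin with the one step in which noncommuting matrices have to be compared.

\begin{lemma}\label{lem:rankone}
Let $H$ be a Hermitian matrix and $v$ a unit vector. Then
\[
v^*e^{H+tvv^*}v\le e^t\,v^*e^Hv\qquad\text{for } t\ge0,
\]
and the reverse inequality holds for $t\le0$.
\end{lemma}

\begin{proof}
Put $K=H+tvv^*$ and $f(t)=v^*e^Kv$. Let $u_1,\dots,u_M$ be an orthonormal eigenbasis of $K$ with eigenvalues $\kappa_i$. The weights $w_i=|u_i^*v|^2$ sum to one. For $s\in[0,1]$, the concavity of $x\mapsto x^s$ therefore gives
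\[
0<v^*e^{sK}v=\sum_i w_i(e^{\kappa_i})^s\le\Big(\sum_i w_ie^{\kappa_i}\Big)^s=f(t)^s .
\]
Differentiating the exponential (Lemma~\ref{lem:duhamel}), we get
\[
f'(t)=\int_0^1\big(v^*e^{sK}v\big)\big(v^*e^{(1-s)K}v\big)\,ds
\le\int_0^1f(t)^sf(t)^{1-s}\,ds=f(t).
\]
Hence $e^{-t}f(t)$ is nonincreasing on $\R$. Comparing with its value at $t=0$ proves both claims.
\end{proof}

For the rest of this section, $\{\varphi_j\}_{j=1}^N$ is a unit-norm tight frame in $\C^M$ and $J$ is a $\tau$-random subset of $\{1,\dots,N\}$. We write
\[
\Phi_J=\{\varphi_j\}_{j\in J},\qquad S_J=\sum_{j\in J}\varphi_j\varphi_j^*,\qquad \mu=\frac{\tau N}{M}.
\]
The next proposition bounds the exponential moments of a uniformly chosen eigenvalue of $S_J$ by those of a Poisson variable with mean $\mu$.

\begin{proposition}\label{pr:mgf}
For every $t\in\R$, we have $\E\Tr e^{tS_J}\le Me^{\mu(e^t-1)}$.
\end{proposition}

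\begin{proof}
Let $Z(t)=\E\Tr e^{tS_J}$. The expectation is a finite sum, so we may differentiate it term by term:
\begin{equation}\label{eq:sizebias}
Z'(t)=\E\Tr\big(S_Je^{tS_J}\big)
=\sum_{j=1}^N\E\big[\mathbf 1_{\{j\in J\}}\,\varphi_j^*e^{tS_J}\varphi_j\big]
=\tau\sum_{j=1}^N\E\big[\varphi_j^*e^{tS_{J\cup\{j\}}}\varphi_j\big].
\end{equation}
The last equality holds because $J$, conditioned on $j\in J$, has the law of $J\cup\{j\}$.

Let $t\ge0$. For every $J$ and $j$,
\begin{equation}\label{eq:addone}
\varphi_j^*e^{tS_{J\cup\{j\}}}\varphi_j\le e^t\,\varphi_j^*e^{tS_J}\varphi_j .
\end{equation}
Indeed, for $j\notin J$ this is Lemma~\ref{lem:rankone} with $H=tS_J$, and for $j\in J$ it says that $1\le e^t$. Inserting \eqref{eq:addone} into \eqref{eq:sizebias} and using $\sum_j\varphi_j\varphi_j^*=\frac NMI_M$, we obtain
\begin{equation}\label{eq:ode}
Z'(t)\le\mu e^tZ(t).
\end{equation}
For $t\le0$, inequality \eqref{eq:addone} is reversed in both cases, and hence so is \eqref{eq:ode}. It follows that $\log Z(t)-\mu(e^t-1)$ is largest at $t=0$, where it equals $\log M$.
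\end{proof}

Markov's inequality now yields the frame bounds.

\begin{theorem}\label{th:general}
For every $\delta>0$, with probability at least $1-2Me^{-c_\delta\mu}$,
\[
(1-\delta)\frac{|J|}{M}\le A_{\Phi_J}\le B_{\Phi_J}\le(1+\delta)\frac{|J|}{M}.
\]
\end{theorem}

\begin{proof}
Set $\eta=\delta/(2+\delta)<1$ and $t=\eta/2$. If $S_J$ has an eigenvalue outside $[(1-\eta)\mu,(1+\eta)\mu]$, then
\[
e^{-t\mu}\Tr e^{tS_J}+e^{t\mu}\Tr e^{-tS_J}\ge e^{t\eta\mu}.
\]
By Proposition~\ref{pr:mgf} and the inequality $e^x-1-x\le x^2$ for $|x|\le1$, the left-hand side has expectation at most $2Me^{t^2\mu}$. So such an eigenvalue exists with probability at most $2Me^{(t^2-t\eta)\mu}=2Me^{-c_\delta\mu}$.

If there is no such eigenvalue, then $B_{\Phi_J}\le\frac{1+\eta}{1-\eta}A_{\Phi_J}=(1+\delta)A_{\Phi_J}$. By \eqref{eq:average}, the number $|J|/M$ lies between the two frame bounds. Therefore
\[
B_{\Phi_J}\le(1+\delta)\frac{|J|}{M}
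\qquad\text{and}\qquad
A_{\Phi_J}\ge\frac1{1+\delta}\,\frac{|J|}{M}\ge(1-\delta)\frac{|J|}{M}.\qedhere
\]
\end{proof}

\section{Random Gabor subframes}\label{sec:gabor}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:tight}, Theorem~\ref{th:general} applies to $(g,\Z_M\times\Z_M)$, with $N=M^2$ and $\mu=\tau M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:SS}]
A Steinhaus window has unit norm, and $\tau M=CM^{1/m}\log M$. Conditioning on $g$ and applying Theorem~\ref{th:main}, we see that \eqref{eq:goal} fails with probability at most
\begin{equation}\label{eq:failure}
2M^{\,1-c_\delta CM^{1/m}}.
\end{equation}
If $C>2/c_\delta$, this is at most $\varepsilon=2^{2-c_\delta C}<1$ for all $M\ge2$, and $\varepsilon\to0$ as $C\to\infty$.

The constant $C$ may also be fixed before $\delta$. For any $C,\delta>0$, the bound \eqref{eq:failure} tends to zero as $M\to\infty$, so it exceeds $1/2$ in only finitely many dimensions. In each of these, \eqref{eq:goal} still has positive probability, since it holds when $\Lambda=\Z_M\times\Z_M$. Hence the failure probability is bounded by some $\varepsilon(m,\delta,C)<1$, uniformly in $M$.
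\end{proof}

\begin{remark}\label{rem:gap}
The proof in the September 2025 version of~\cite{SS} relies on the last corollary of its appendix. That corollary asserts that a $\tau$-random set $D\subset\Z_M$ satisfies $\max_{q\ne0}|\sum_{d\in D}e^{2\pi idq/M}|=O(\log M)$ with high probability. However, Parseval's identity gives
\[
\sum_{q\ne0}\Big|\sum_{d\in D}e^{2\pi idq/M}\Big|^2=|D|(M-|D|),
\]
so the maximum is at least $\sqrt{|D|(1-|D|/M)}$. At the density of Theorem~\ref{th:SS}, this is typically of order $M^{1/(2m)}\sqrt{\log M}$, and the asserted bound fails for large $M$. The proof above uses no such estimate and shows that the theorem itself is unaffected.
\end{remark}

\section{Further discussion}\label{sec:discussion}

Lemma~\ref{lem:rankone} is easy because the perturbation has rank one: the integrand in $f'$ splits into two scalar factors. Both the lemma and its proof have classical relatives. The estimate $f'\le f$ is the rank-one case of the bound of the Duhamel two-point function by the thermal one in statistical mechanics; see~\cite{DLS}. Integrating the lemma in $t$ gives the rank-one case of the Golden--Thompson inequality. The unintegrated form is the convenient one here, because it compares every term of \eqref{eq:sizebias} with the same matrix $e^{tS_J}$, after which tightness evaluates the sum. This costs nothing in the constants: Proposition~\ref{pr:mgf} with $t=\log(1\pm\eta)$ gives the same tail bounds for $S_J$ as~\cite[Corollary 5.2]{Tro12}.

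The logarithm in the cardinality $M\log M$ cannot be removed from a statement about all windows, for the coupon collector reason noted in~\cite{Ver}. If $g$ is a standard basis vector, then $(g,\Lambda)$ spans $\C^M$ exactly when $\Lambda$ meets every set $\{k\}\times\Z_M$. This has probability $(1-(1-\tau)^M)^M$, which tends to zero when $\tau=c\log M/M$ with $c<1$. For Steinhaus windows, Salanevich and Strachan conjecture on numerical evidence that $O(M)$ shifts suffice~\cite[Section 6]{SS}. Our argument ignores the randomness of $g$ and does not decide that conjecture.

\begin{thebibliography}{99}

\bibitem{AW} R.~Ahlswede and A.~Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.

\bibitem{AB} R.~Arratia and P.~Baxendale, Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior, \emph{Probab. Theory Related Fields} 162 (2015), 411--429.

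\bibitem{DLS} F.~J.~Dyson, E.~H.~Lieb and B.~Simon, Phase transitions in quantum spin systems with isotropic and nonisotropic interactions, \emph{J. Stat. Phys.} 18 (1978), 335--383.

\bibitem{GG} S.~Ghosh and L.~Goldstein, Concentration of measures via size-biased couplings, \emph{Probab. Theory Related Fields} 149 (2011), 271--278.

\bibitem{MJCFT} L.~Mackey, M.~I.~Jordan, R.~Y.~Chen, B.~Farrell and J.~A.~Tropp, Matrix concentration inequalities via the method of exchangeable pairs, \emph{Ann. Probab.} 42 (2014), 906--945.

\bibitem{Oli} R.~I.~Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, \emph{Electron. Commun. Probab.} 15 (2010), 203--212.

\bibitem{Pfa} G.~E.~Pfander, Gabor frames in finite dimensions, in \emph{Finite Frames: Theory and Applications} (P.~G.~Casazza and G.~Kutyniok, eds.), Birkh\"auser, 2013.

\bibitem{Rud} M.~Rudelson, Random vectors in the isotropic position, \emph{J. Funct. Anal.} 164 (1999), 60--72.

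\bibitem{SS} P.~Salanevich and N.~Q.~D.~Strachan, Robustness to noise and erasures of Gabor frames in finite dimensions, arXiv:2509.01325 (2025).

\bibitem{Tro12} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{Tro16} J.~A.~Tropp, The expected norm of a sum of independent random matrices: an elementary approach, arXiv:1506.04711 (2015).

\bibitem{Ver} R.~Vershynin, Frame expansions with erasures: an approach through the non-commutative operator theory, \emph{Appl. Comput. Harmon. Anal.} 18 (2005), 167--176; arXiv:math/0405566.

\end{thebibliography}

\appendix

\section{Appendix: Differentiating the matrix exponential}

For completeness, we derive the classical identity used in Lemma~\ref{lem:rankone}.

\begin{lemma}[Duhamel's formula]\label{lem:duhamel}
For square matrices $K$ and $P$ of the same size,
\[
\frac{d}{dh}\Big|_{h=0}e^{K+hP}=\int_0^1e^{sK}Pe^{(1-s)K}\,ds .
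\]
\end{lemma}

\begin{proof}
By the product rule, $s\mapsto e^{s(K+hP)}e^{(1-s)K}$ has derivative $h\,e^{s(K+hP)}Pe^{(1-s)K}$. Integrating over $[0,1]$ gives
\[
e^{K+hP}-e^K=h\int_0^1e^{s(K+hP)}Pe^{(1-s)K}\,ds .
\]
Divide by $h$ and let $h\to0$.
\end{proof}

\end{document}
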